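# Smoothing of Threshold Policies Without Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn a threshold policy by gradient ascent, one first replaces the step in the policy by a continuous function, usually a sigmoid. We ask which replacements keep the average reward free of spurious local maxima in multi-class admission control of a multi-server queue. We prove that the sigmoid fails at every slope, as does every other symmetric smoothing that can randomize in two states. We then consider a one-sided rule, which admits with certainty below the threshold and reduces the admission probability by a factor $q$ per state above it. Under this rule, every stationary point of every instance is a global maximum of the smoothed problem if and only if $q\le 1/2$. The guarantee holds for any number of classes and servers, any rates and any convex nondecreasing holding cost, although the policy class is not closed under policy improvement.

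**Index Terms:** Markov Decision Process, Admission Control, Threshold Policies, Policy Gradient, Spurious Local Maxima.

## I. Introduction

Admission control of a queue with several customer classes is a Markov Decision Process (MDP) whose optimal policy has one threshold per class [2], [3]. A learning algorithm can therefore search over threshold vectors only. Since thresholds are integers, gradient methods need a continuous interpolation. The usual choice is a sigmoid, for which convergence of the gradient to zero is established in [4].

The SALMUT algorithm of Roy, Borkar, Karandikar and Chaporkar [1] aims at global convergence. Lemma 3 of [1] addresses unimodality of the average reward by comparing integer thresholds, one coordinate at a time. The convergence proof then applies unimodality to the gradient flow of the sigmoid-smoothed reward. Remark 2 of [1] also considers a ramp that randomizes in a single state, and sets it aside because its derivative vanishes in all other states. This leads to our question: *which smoothings of a threshold preserve the absence of spurious local maxima?*

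Existing results do not answer it. Gradient learning of admission thresholds is also studied in [5]. The general guarantee of Bhandari and Russo [6] requires the policy class to be closed under policy improvement, and approximate closure gives only approximate optimality. Smoothed thresholds are not closed in this sense, and usually contain no optimal policy of the MDP. For restricted classes, DeWeese and Qu [7] obtain near-optimality by changing the objective so that a sampled policy is held for several steps. For product-form queueing models, Comte *et al.* [8] prove convergence from a start near a maximizer.

We establish two sharp results.

1. A symmetric smoothing avoids spurious local maxima in all instances only if it randomizes in at most one state. Thus the ramp set aside in [1] is essentially the only symmetric choice that always works.
2. The one-sided rule $\min\{1,q^{s-\tau}\}$, with state $s$ and threshold $\tau$, avoids them in all instances if and only if $q\le1/2$.

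For example, the acceptance probability $1/(1+e^{s-\tau})$ can create spurious maxima, whereas $\min\{1,e^{\tau-s}\}$ cannot. These are the acceptance functions of Barker [9] and Metropolis *et al.* [10], respectively.

The limiting case $q=0$ is the ramp. It belongs to the classical theory of hard thresholds, and we claim no novelty for it. We know of no earlier global guarantee for multi-class thresholds that randomize over many states, and of no earlier impossibility result of the above kind. The proofs borrow three standard tools: the performance difference formula [11], the test of a tridiagonal quadratic form against a positive vector, and a mountain pass argument (cf. [12]).

## II. System Model & Problem Formulation

We use the queue of [1, Section V]. It has $m$ exponential servers of rate $\mu$ and room for $W\ge m$ customers in total. With $s$ customers present, the service rate is $\mu_s=\mu\min\{s,m\}$ and the holding cost rate is $h(s)$, where $h$ is nondecreasing and convex. Class $i\in\{1,\dots,N\}$ arrives as a Poisson process of rate $\lambda_i>0$ and pays $R_i$ on admission, where $R_1>\dots>R_N\ge0$.

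A policy admits class $i$ in state $s$ with probability $p_i(s)$, where $p_i(W)=0$. Let $\Lambda_s=\sum_i\lambda_ip_i(s)$. The stationary distribution $\pi$ and the average reward $\sigma$ satisfy

$$\pi_{s+1}\mu_{s+1}=\pi_s\Lambda_s,\qquad \sigma=\sum_{s=0}^W\pi_s\Big(\sum_i\lambda_iR_ip_i(s)-h(s)\Big).\tag{1}$$

Let $V$ be the relative value function of the policy, and let $D_s=V(s)-V(s+1)$ for $0\le s<W$. Then $(\sigma,D)$ is the unique solution of

$$\sigma+h(s)=\sum_i\lambda_ip_i(s)(R_i-D_s)+\mu_sD_{s-1},\qquad 0\le s\le W.\tag{2}$$

Terms with a zero coefficient are omitted throughout. Primes denote the quantities of a second policy. Averaging (2) under $\pi'$ gives the performance difference formula

$$\sigma'-\sigma=\sum_{s<W}\pi'_s\sum_i\lambda_i\big(p_i'(s)-p_i(s)\big)(R_i-D_s).\tag{3}$$

A *kernel* is a continuous distribution function $F$ that is strictly increasing on the interval $\{0<F<1\}$. The length of this interval is its *width*. The kernel is *symmetric* if $F(t_0+t)+F(t_0-t)=1$ for some $t_0$ and all $t$. Let $\mathcal P_F$ be the compact set of policies

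$$p_i(s)=F(\tau_i-s)\quad(s<W),\qquad \infty\ge\tau_1\ge\dots\ge\tau_N\ge-\infty .$$

We call $F$ *safe* if, in every instance of the model, every local maximum of $\sigma$ on $\mathcal P_F$ is a global maximum on $\mathcal P_F$.

To show that a kernel is unsafe, we construct a *trap*. This is a relatively open set $U\subset\mathcal P_F$ with

$$\max_{\partial U}\sigma<\max_{\overline U}\sigma<\max_{\mathcal P_F}\sigma .$$

A trap contains a local maximum that is not global, and no continuous ascent started near that maximum can leave it. Traps survive small uniform perturbations of $\sigma$. In particular, the costs in our counterexamples can be made strictly increasing and strictly convex.

## III. Symmetric Smoothing of Thresholds

**Theorem 1.** *A symmetric kernel is safe if and only if its width is at most one. If its width exceeds one, then some single-server queue with two classes has a trap. If, in addition, $F(t-1)/F(t)\to0$ as $F(t)\downarrow0$, then one can take $W=2$ and make the best reward in the trap an arbitrarily small positive fraction of $\max_{\mathcal P_F}\sigma$.*

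*Proof.* See Appendix A. ∎

The negative statement covers the sigmoid at every slope. The last statement covers the Gaussian kernel and every linear ramp wider than one state.

**Remark 1.** The main mechanism is as follows. A high threshold for class 1 lets some of its customers into congested states. This makes class 2 too costly to admit, even when the system is nearly empty. Lowering the first threshold and admitting much of class 2 is better, but a small step in that direction loses reward.

**Remark 2.** The constructions use widely separated rates and a large cost for a full buffer. They do not confine the thresholds to $[0,W]$, as [1] does. Section V gives an example under that constraint.

## IV. One-Sided Geometric Smoothing

For $0<q<1$, the *geometric kernel* is $F(t)=\min\{1,q^{-t}\}$. We parameterize its policies by $\theta\in[0,W]^N$ through

$$p_i(s)=\sum_{k=0}^s c_kq^{s-k}r_i(k)\quad(s<W),\qquad r_i(k)=\min\{1,(\theta_i-k)^+\},\tag{4}$$

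where $c_0=1$ and $c_k=1-q$ for $k\ge1$.

We call $[k,k+1]$ *cell $k$*, for $0\le k<W$. As $\theta_i$ crosses cell $k$, the probability $p_i(k)$ rises from $q$ to $1$, or from $0$ to $1$ if $k=0$. Lower states admit with certainty, and the probabilities in higher states decay with ratio $q$. Hence (4) is a homeomorphism from the ordered vectors $\theta$ onto $\mathcal P_F$. We also allow $q=0$ in (4), which gives $\mathcal P_F$ for every kernel of width at most one.

For $0\le k<W$, define

$$a_k=\frac{q\Lambda_k}{\mu_{k+1}},\qquad M_k=\sum_{s=k}^{W-1}a_k\cdots a_{s-1},\qquad \bar D_k=\frac1{M_k}\sum_{s=k}^{W-1}a_k\cdots a_{s-1}D_s ,$$

with empty products equal to one. By (1) and (3), for $\theta_i$ in cell $k$,

$$\frac{\partial\sigma}{\partial\theta_i}=\lambda_ic_k\pi_kM_k\,(R_i-\bar D_k),\tag{5}$$

with one-sided derivatives at the ends of the cell. Here $\pi_k>0$, since class $i$ is admitted in all lower states. Thus $\bar D_k$ is the marginal cost of admission in cell $k$, and it is the same for all classes.

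Let $O_i^+$ be the set of $\theta$ such that $\theta_i<W$ and $R_i>\bar D_k$ for every cell $k$ containing $\theta_i$. Define $O_i^-$ likewise by $\theta_i>0$ and $R_i<\bar D_k$. These two sets are disjoint and relatively open in the cube $[0,W]^N$. We call $\theta$ *stationary* if it belongs to none of the sets $O_i^\pm$. By (5), every local maximum on the cube is stationary. The definition also allows kinks at which a partial derivative jumps from negative to positive.

Let $\delta_k=\bar D_{k+1}-\bar D_k$ for $0\le k\le W-2$, and set $\delta_{-1}=\delta_{W-1}=0$. We have $M_{W-1}=1$ and $\bar D_{W-1}=D_{W-1}$. For $k\le W-2$,

$$M_k=1+a_kM_{k+1},\qquad D_k=\bar D_{k+1}-M_k\delta_k=\bar D_k-(M_k-1)\delta_k.\tag{6}$$

If $\theta$ is stationary and all $\delta_k\ge0$, the definition of stationarity gives

$$R_i>\bar D_k\ \Rightarrow\ \theta_i\ge k+1,\qquad R_i<\bar D_k\ \Rightarrow\ \theta_i\le k.\tag{7}$$

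In the next four lemmas, $0\le q\le1/2$, the cost $h$ is strictly convex, and $\theta$ is stationary. Neither the rewards nor the thresholds need be ordered. The lemmas are proved in Appendices B and C.

**Lemma 1.** *Suppose that all $D_k$ and $\delta_k$ are nonnegative. For each $0\le s\le W-2$, there is an $\epsilon$ with $0<\epsilon\le(1+1/M_{s+1})/2$ such that*

$$\big[\Lambda_sM_s+(1+\epsilon)\mu_{s+1}M_s-\mu_s\big]\delta_s>\mu_sM_{s-1}\delta_{s-1}+(1+\epsilon)\Lambda_{s+1}(M_{s+1}-1)\delta_{s+1}.\tag{8}$$

**Lemma 2.** *All $D_k$ are nonnegative, and $\delta_s>0$ for $0\le s\le W-2$.*

**Lemma 3.** *Let $q>0$ and $\theta\ne0$, and put $\nu_s=2\mu_{s+1}/\mu_s-1$. For $1\le s\le W-2$,*

$$x_s:=\frac{q\Lambda_{s-1}\delta_{s-1}}{\Lambda_s\delta_s}-1<\frac{\nu_s}{M_{s+1}}.$$

**Lemma 4.** *The point $\theta$ is a local maximum of $\sigma$ on $[0,W]^N$.*

**Theorem 2.** *If $0\le q\le1/2$, then in every instance each stationary point maximizes $\sigma$ over $[0,W]^N$, and the corresponding kernel is safe. If $1/2<q<1$, then some single-server queue with two classes and a linear holding cost has a trap.*

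*Proof.* The second statement is proved in Appendix D. For the first, suppose initially that $h$ is strictly convex.

Define a map $G_i$ of the cube as follows. On $O_i^+$, it raises $\theta_i$ by half the distance from $\theta$ to the complement of $O_i^+$ in the cube. On $O_i^-$, it lowers $\theta_i$ in the same way. Elsewhere it is the identity. By (5), the continuous map $G=G_N\circ\dots\circ G_1$ fixes stationary points and strictly increases $\sigma$ at all other points.

Let $\theta$ be stationary and let $\theta^*$ be a global maximizer. Among compact connected subsets of the cube containing both points, choose $\Gamma$ to maximize $v=\min_\Gamma\sigma$. Such a set exists by compactness in the Hausdorff metric. Let $\Gamma_0$ consist of the stationary points of $\Gamma$ with $\sigma=v$. It is closed.

By Lemma 4, each point of $\Gamma_0$ has an open neighborhood on which $\sigma\le v$. All points of $\Gamma$ in that neighborhood have value $v$, so they are local maxima and hence stationary. Thus $\Gamma_0$ is also open in $\Gamma$. If it were empty, then $G(\Gamma)$ would be an admissible set with a larger minimum. Therefore $\Gamma_0=\Gamma$, and $\sigma(\theta)=\sigma(\theta^*)$.

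For a general convex $h$, replace $h(s)$ by $h(s)+\eta s^2$. Remark 4 in Appendix B provides rewards $R^\eta\to R$ for which the same $\theta$ is stationary. It is a global maximizer of each perturbed instance, and we let $\eta\downarrow0$.

Finally, let $\theta$ be a local maximum among ordered vectors, and consider a maximal block of equal coordinates. Unless their value is $W$, the first coordinate of the block can be raised alone. Its reward is therefore at most $\bar D_k$ for the cell just above. The other rewards in the block are smaller, so $\theta\notin O_i^+$ throughout the block. Lowering the last coordinate excludes the sets $O_i^-$ in the same way. Hence $\theta$ is stationary, and so is a global maximum. ∎

**Remark 3.** For $q>0$, every state between a threshold and the full buffer contributes to the gradient (5). The chain is also irreducible whenever $\theta\neq 0$. The ramp has neither property in general. The price is that the maximizer is best within the smoothed class, and need not be optimal for the MDP.

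## V. Illustrative Example

We now use the exact smoothing and feasible set of [1]:

$$p_i(s)=\frac1{1+e^{s-\tau_i-1/2}}\quad(s<W),\qquad W\ge\tau_1\ge\tau_2\ge0 .$$

Take one server with $\mu=1$ and $W=2$. Let $\lambda_1=\lambda_2=48$, $R_1=1$, $R_2=0$ and $h(s)=18s$.

The net reward rate $48p_1(s)-18s$ is strictly decreasing in $s$. Raising $\tau_2$ increases $\pi$ in the likelihood ratio order, so it strictly decreases $\sigma$.

On the edge $\tau_2=0$, put $b=48/(1+e^{1/2})-18=0.12195\ldots$. The throughput of class 1 is $1-\pi_0$ minus that of class 2, which gives

$$\sigma(\tau_1,0)=-35+\frac{5+b-b\Lambda_0}{1+\Lambda_0+\Lambda_0\Lambda_1}.$$

At $\tau_1=0$, the derivatives of $\Lambda_0$ and $\Lambda_1$ with respect to $\tau_1$ are equal and positive. Hence $\partial\sigma/\partial\tau_1$ has the sign of

$$b(\Lambda_0^2-1)-(5+b)(1+\Lambda_0+\Lambda_1)\approx-61.5 .$$

Thus $(0,0)$ is a strict local maximum. Table I shows that it is not global.

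**Table I.** Average reward on the edge $\tau_2=0$.

| $\tau_1$ | $\Lambda_0$ | $\Lambda_1$ | $10^4(\sigma+35)$ |
|---|---|---|---|
| $0$ | 59.756 | 36.244 | −9.725 |
| $1/2$ | 64.969 | 42.122 | −9.995 |
| $2$ | 74.237 | 57.366 | −9.071 |

The point $(0,0)$ is the initialization of SALMUT. The gap is small, but it shows that the projected gradient flow of the smoothed reward need not reach the best threshold vector. This is a statement about that flow only. The implemented recursion of [1] drives its critic with hard thresholds, and we do not analyze it.

## VI. Conclusions & Future Directions

The choice of smoothing determines whether local optimization of admission thresholds is globally reliable. Every symmetric kernel wider than one state can create a trap. One-sided geometric smoothing never does if the admission probability at least halves per state above the threshold, and the constant $1/2$ is sharp.

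Several questions remain. We have not classified all asymmetric kernels, nor determined how much reward a sigmoid trap can lose. It would also be useful to derive finite-time bounds for an actor-critic scheme based on (5).

## Appendix A: Proof of Theorem 1

Kernels of width at most one are safe by Theorem 2 with $q=0$. Assume that the width exceeds one.

Take one server with $\mu=1$, arrival rates $\eta$ and $\eta\lambda$, and $h(s)=C\eta^{1-W}\mathbf 1_{\{s=W\}}$. By (1), as $\eta\downarrow0$, the function $\sigma/\eta$ converges uniformly to

$$J=R_1p_1(0)+R_2\lambda p_2(0)-C\prod_{s<W}\big(p_1(s)+\lambda p_2(s)\big).$$

It therefore suffices to find a trap for $J$.

Let $\phi(u)=F(F^{-1}(u)-1)$ for $0<u<1$, extended continuously to $[0,1]$. This function is nondecreasing, with $\phi(0)=0$ and $\phi(u)<u$ on $(0,1)$.

**Case 1: $\phi$ is not convex.** There are $u_0\in(0,1)$ and a chord slope $b\ge0$ such that $f(u)=bu-\phi(u)$ exceeds $f(u_0)$ somewhere on each side of $u_0$. Increasing $b$ slightly if necessary, we may assume that the maxima of $f$ on $[0,u_0]$ and $[u_0,1]$ differ.

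Take $W=2$, $C=1$ and $R_2=\phi(1)+b$. Every policy has $p_i(1)\ge\phi(p_i(0))$, and equality is attainable. As $R_1\to\infty$, the maximum of $J-R_1$ subject to $p_2(0)=u$ therefore converges, uniformly in $u$, to

$$R_2\lambda u-(1+\lambda u)\big(\phi(1)+\lambda\phi(u)\big)=-\phi(1)+\lambda f(u)+O(\lambda^2).$$

Choose $\lambda$ small and then $R_1$ large. One of the sets $\{p_2(0)<u_0\}$ and $\{p_2(0)>u_0\}$ is then a trap.

**Reduction for the other cases.** If $\phi$ is convex, then $q=\lim_{u\downarrow0}\phi(u)/u$ exists and lies in $[0,1)$. Convexity is used only to obtain this limit.

Put $c=\lambda p_2(0)$. As $\lambda\to\infty$, we have $\lambda p_2(s)\to q^sc$ uniformly for bounded $c$. The ordering constraint excludes only values $p_1(0)<c/\lambda$, so it has no effect in the limit. The maximum of $J-R_1$ at a given $c$ thus converges, uniformly for bounded $c$, to $R_2c-H(c)$, where

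$$H(c)=\min_{\tau_1}\Big[R_1\big(1-F(\tau_1)\big)+C\prod_{s<W}\big(F(\tau_1-s)+q^sc\big)\Big].\tag{9}$$

The first term in the bracket is nonincreasing in $\tau_1$, and the second is nondecreasing.

It suffices to arrange that $R_1\ge1$ and that, for some $c''>c'>1$,

$$H(0)\le2,\qquad H(c')\ge4,\qquad c''/c'-H(c'')>1.\tag{10}$$

Indeed, take $R_2=1/c'<R_1$. Then $R_2c-H(c)$ is at least $-2$ at $0$ and at most $-3$ at $c'$. It is at most $1$ on $[0,c']$ and exceeds $1$ at $c''$. So $\{c<c'\}$ is a trap for large $\lambda$.

**Case 2: $q=0$.** Since the width exceeds one, there is a $t$ with $F(t)<1$ and $F(t-1)>0$. Take

$$W=2,\qquad C=1,\qquad R_1=\frac4{1-F(t)},\qquad c'=\frac4{F(t-1)}.$$

The choice $\tau_1=\infty$ gives $H(0)\le1$. Considering $\tau_1\le t$ and $\tau_1\ge t$ separately gives $H(c')\ge4$. The choice $\tau_1=-\infty$ gives $H(c)\le R_1$ for all $c$. Hence (10) holds for all large $c''$.

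In the limit, the best value of $J$ in the trap lies in $[R_1-1,R_1+1]$, whereas the global maximum is at least $c''/c'$. As $c''$ is arbitrary, this proves the last statement of the theorem.

**Case 3: $0<q<1$.** Here $F$ is everywhere positive. By symmetry, $F<1$ everywhere and

$$\frac{1-F(t-1)}{1-F(t)}\to\frac1q\qquad\text{as }t\to\infty .$$

Fix integers $j,k$ with $q^{-j}>4$ and $q^{-k}>q^{-2j}+3$. Define

$$Z(c)=\prod_{s\ge0}(1+q^sc),\qquad \varepsilon_n=\prod_{l=0}^{j-1}F(-n-l).$$

Choose $c'$ by $Z(c')=5/\varepsilon_n$, and let $c''=q^{-k}c'$. As $n\to\infty$, we have $c'\to\infty$. The ratio $Z(c'')/Z(c')$ is a fixed polynomial in $c'$, while $Z$ grows faster than every polynomial. We can therefore fix $n$ so that $c'>1$ and $Z(c'')\varepsilon_n^2<1$.

Now put

$$t=W-n,\qquad R_1=\frac1{1-F(t)},\qquad C=\prod_{s<W}\frac1{F(t-s)}.$$

The choice $\tau_1=t$ gives $H(0)\le2$. Fix $c$ and an integer $d\ge0$, and let $W\to\infty$. At $\tau_1=t-d$, the two terms in (9) converge to

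$$q^{-d}\qquad\text{and}\qquad Z(c)\prod_{l=0}^{d-1}F(-n-l).$$

For the second limit, $C\prod_sF(t-d-s)$ telescopes. The remaining product $\prod_s(1+q^sc/F(t-d-s))$ tends to $Z(c)$ by dominated convergence, because its denominators are at least $F(-n-d)$.

Taking $d=j$ and using the monotonicity of the two terms gives $\liminf H(c')\ge\min\{q^{-j},5\}>4$. Taking $d=2j$ gives $\limsup H(c'')\le q^{-2j}+1$. Hence (10) holds for large $W$. ∎

## Appendix B: Monotonicity of the Marginal Costs

### A. Proof of Lemma 1

Let $t=s+1$ and $d=\bar D_t\ge0$. By (2),

$$g(l):=\sigma+h(l)-d\mu_l+\sum_i\lambda_i(d-R_i)p_i(l)=\mu_l(D_{l-1}-d)-\Lambda_l(D_l-d).\tag{11}$$

If $R_i<d$, then $\theta_i\le t$ by (7). The sequence $p_i(s),\dots,p_i(W)$ is then a nonnegative multiple of

$$1,\ q,\ \dots,\ q^{W-1-s},\ 0,$$

which is convex because $q\le1/2$.

If $R_i>d$, then $p_i(s)=p_i(t)=1$ by (7). Replacing $p_i$ by $1$ for these classes gives a strictly convex minorant of $g$ on $\{s,\dots,W\}$, which agrees with $g$ at $s$ and $t$. Hence

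$$g(t+k)>g(t)+k\big(g(t)-g(s)\big),\qquad 1\le k\le W-t.\tag{12}$$

Solving (11) backwards from $\Lambda_W=0$ gives

$$D_j-d=\sum_{l=j+1}^W\frac{\Lambda_{j+1}\cdots\Lambda_{l-1}}{\mu_{j+1}\cdots\mu_l}\,g(l).$$

The identity $M_t(\bar D_t-d)=0$ therefore reads $\sum_{k=1}^{W-t}\omega_kg(t+k)=0$, where

$$\omega_k=\sum_{j=t}^{t+k-1}\frac{(q\Lambda_t)\cdots(q\Lambda_{j-1})\,\Lambda_{j+1}\cdots\Lambda_{t+k-1}}{\mu_{t+1}\cdots\mu_{t+k}} .$$

By (4), $\Lambda_l\ge q\Lambda_{l-1}$ for $1\le l<W$. So each of these $k$ summands is at least $a_t\cdots a_{t+k-2}/\mu_{t+k}$. Since $\mu_{t+k}\le k\mu_{t+1}$ and $\omega_1=1/\mu_{t+1}$, we obtain $\sum_k\omega_k\ge M_t\omega_1$. Consequently,

$$\epsilon:=\frac{\sum_k\omega_k}{\sum_kk\omega_k}\le\frac1{2-1/M_t}\le\frac{1+1/M_t}2 .$$

Summing (12) with weights $\omega_k$ gives $g(s)>(1+\epsilon)g(t)$. By (6) and (11),

$$g(s)=\Lambda_sM_s\delta_s-\mu_s(M_{s-1}\delta_{s-1}+\delta_s),\qquad g(t)=\Lambda_t(M_t-1)\delta_t-\mu_tM_s\delta_s .$$

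Substitution yields (8). ∎

### B. Proof of Lemma 2

Classes with $\theta_i=0$ do not affect $D$ or $\bar D$, so we discard them. For each remaining class, stationarity is equivalent to a representation

$$R_i=\sum_k\alpha_{ik}\bar D_k+b_i.\tag{13}$$

Here $(\alpha_{ik})_k$ is a probability vector on the cells containing $\theta_i$. Also $b_i\ge0$, with $b_i=0$ unless $\theta_i=W$.

Keep $\theta$, $\alpha$ and $b$ fixed, and multiply all arrival rates by $u\in[0,1]$. We seek rewards for which (13) continues to hold. Taking differences in (2) gives, for $0\le s<W$,

$$(\Lambda_s+\mu_{s+1})D_s=\Lambda_{s+1}D_{s+1}+\mu_sD_{s-1}+\sum_i\lambda_i\big(p_i(s)-p_i(s+1)\big)R_i+h(s+1)-h(s).$$

Each $\bar D_k$ is a convex combination of the entries of $D$, with weights independent of the rewards. Substituting (13) therefore gives a linear system $D=PD+f$, where $P\ge0$ and $f\ge0$ depend continuously on $u$.

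Row $s$ of $P$ sums to $(\Lambda_s+\mu_s)/(\Lambda_s+\mu_{s+1})\le1$, with strict inequality for $s=0$. Moreover $P_{s,s-1}>0$ for $s\ge1$. Hence $P^n\to0$, and the system has a unique solution, which is nonnegative and continuous in $u$. With the rewards defined by (13), this solution satisfies (2) and makes $\theta$ stationary. At $u=1$ it is the original $D$.

At $u=0$ we have

$$\bar D_s=D_s=\frac{h(s+1)-h(0)}{s+1}\cdot\frac{s+1}{\mu_{s+1}} .$$

The first factor is nonnegative and strictly increasing, and the second is positive and nondecreasing. So $\delta_s>0$ for $0\le s\le W-2$.

If this failed for some $u$, then at the smallest such $u$ all $\delta_k$ would be nonnegative and some $\delta_s$ with $0\le s\le W-2$ would vanish. That contradicts (8), whose right side is nonnegative. ∎

**Remark 4.** Unique solvability of the linear system does not need strict convexity. At $u=1$, adding $\eta s^2$ to $h$ increases $f$ by $O(\eta)$ and leaves $P$ unchanged. Hence $\bar D$ increases by $O(\eta)$, and (13) gives rewards $R^\eta\to R$ that keep $\theta$ stationary. Classes with $\theta_i=0$ keep their rewards, since $R_i\le\bar D_0$ remains true.

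## Appendix C: Local Optimality of Stationary Points

### A. Proof of Lemma 3

The assumptions give $\Lambda_s>0$ for $s<W$, and Lemma 2 gives $x_s>-1$. We use backward induction on $s$. Write

$$a=a_s,\quad \xi=\frac1{M_{s+1}},\quad \chi=\frac{\mu_s}{\mu_{s+1}},\quad \gamma=\max\Big\{\frac12,\frac{\Lambda_{s+1}}{\Lambda_s}\Big\},\quad K=\frac1{3/2-\gamma}.$$

Then $\chi,\gamma\in[1/2,1]$, $K\in[1,2]$ and $\nu_s=2/\chi-1$. Dividing (8) by $\Lambda_s\delta_s$ and using (6) gives

$$M_sx_s+\frac{1+x_s}{a_{s-1}}<q\Big[(1+\epsilon)(1+y)+\frac{1+\epsilon-\chi}a\Big].\tag{14}$$

Here $y=(M_{s+1}-1)x_{s+1}/(1+x_{s+1})$ for $s<W-2$, and $y=0$ for $s=W-2$. We need three estimates.

*(a)* By (4), $\Lambda_l-q\Lambda_{l-1}=(1-q)\sum_i\lambda_ir_i(l)$ is nonnegative and nonincreasing for $1\le l<W$. Hence

$$q\Lambda_{s-1}\le\min\{\Lambda_s,\ (1+q)\Lambda_s-\Lambda_{s+1}\}\le\Lambda_s/K ,$$

and so $1/a_{s-1}\ge qK\chi/a$.

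*(b)* We have $\gamma a\ge1-\xi$. For $s=W-2$ this holds because $\xi=1$. Otherwise $M_{s+2}\le M_{s+1}$, since $a_l$ is nonincreasing in $l$. Then (6) gives $1-\xi\le a_{s+1}\le\gamma a$.

*(c)* With $A=(2-\chi)\gamma a$,

$$(1+\epsilon)(1+y)\le\frac{3+\xi}2+\frac32A .$$

For $s=W-2$ this follows from $1+\epsilon\le(3+\xi)/2$. Otherwise let $n=M_{s+1}-1=a_{s+1}M_{s+2}$. Since $\mu_{s+1}/\mu_{s+2}\ge\chi$,

$$\nu_{s+1}a_{s+1}=\Big(2-\frac{\mu_{s+1}}{\mu_{s+2}}\Big)\frac{\Lambda_{s+1}}{\Lambda_s}\,a\le A .$$

The induction hypothesis gives $x_{s+1}\le A/n$, so $y\le An/(A+n)$. By (b), $\xi n=1-\xi\le A$. Hence $(3+\xi)An/(A+n)\le3A$, which proves (c).

Suppose now that $x_s\ge\nu_s\xi$. Since $M_s=1+a/\xi$, inequality (14) and estimates (a) and (c) imply

$$\nu_s(a+\xi)<q\Big[\frac{3+\xi}2+\frac32(2-\chi)\gamma a-\frac{L(\chi)}a\Big],$$

where

$$L(\chi)=K\big(\chi+(2-\chi)\xi\big)+\chi-\frac{3+\xi}2 .$$

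The left side is positive, so we may replace $q$ by $1/2$. Using $\nu_s\ge3-2\chi$, we obtain

$$\Psi(\chi):=(3-2\chi)(a+\xi)-\frac{3+\xi}4-\frac34(2-\chi)\gamma a+\frac{L(\chi)}{2a}<0 .$$

For fixed $a,\xi,\gamma$, the function $\Psi$ is affine in $\chi$. We obtain a contradiction by showing that it is nonnegative at both ends of $[1/2,1]$.

*The end $\chi=1$.* Here $L(1)=(K-\frac12)(1+\xi)$. By the arithmetic-geometric mean inequality,

$$\Psi(1)\ge a\Big(1-\frac{3\gamma}4\Big)+\frac{K-1/2}{2a}-\frac34\ge\sqrt{\frac{(4-3\gamma)(1+2\gamma)}{4(3-2\gamma)}}-\frac34 .$$

The last expression is nonnegative exactly when $24\gamma^2-38\gamma+11\le0$. This convex polynomial equals $-2$ at $\gamma=1/2$ and $-3$ at $\gamma=1$. Hence $\Psi(1)\ge0$.

*The end $\chi=1/2$.* Let $\zeta=1-K/2=(1-\gamma)K$. Then $0\le\zeta\le\min\{1/2,\,2(1-\gamma)\}$ and $L(1/2)\ge\xi-\zeta$. By (b),

$$\Psi(1/2)=\frac78\gamma a+2(1-\gamma)a+\frac74\xi-\frac34+\frac{L(1/2)}{2a}\ge\frac18+2(1-\gamma)a+\frac{\xi-\zeta}{2a}.$$

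If $\xi\ge1/2$, the last term is nonnegative. If $\xi<1/2$, then $a\ge1-\xi>1/2$ and

$$\zeta-\xi\le\zeta(1-\xi)\le2(1-\gamma)a .$$

In both cases $\Psi(1/2)\ge1/8$. This completes the induction. ∎

### B. Proof of Lemma 4

If $q=0$ or $\theta=0$, then $\bar D=D$. For $q=0$, every term of (3) is nonpositive by Lemma 2 and (7). For $\theta=0$ the same holds, since $R_i\le D_0\le D_s$. In these cases $\theta$ is optimal among all policies. We therefore assume $q>0$ and $\theta\ne0$.

Let $w_s=\pi_sq^s$ and $T_k=\sum_{s=k}^{W-1}w_s=w_kM_k$, with $T_W=0$. For $\theta'$ near $\theta$, put

$$e_{ik}=\lambda_ic_kq^{-k}\big(r_i'(k)-r_i(k)\big),\qquad S_k=\sum_{s=k}^{W-1}w_s'(\bar D_k-D_s).$$

Equations (3) and (4) give

$$\sigma'-\sigma=\sum_{i,k}e_{ik}T_k'(R_i-\bar D_k)+\sum_{i,k}e_{ik}S_k .$$

Every term of the first sum is nonpositive by (7). For the second sum, (4) gives $\sum_i\sum_{j\le k}e_{ij}=q^{-k}(\Lambda_k'-\Lambda_k)$. Also $S_{W-1}=0$, and (6) gives $S_k-S_{k+1}=-w_k'\delta_k(M_k'-M_k)$. Summation by parts yields

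$$\sigma'-\sigma\le-\sum_{k=0}^{W-2}q^{-k}(\Lambda_k'-\Lambda_k)\,\delta_k\,w_k'(M_k'-M_k).\tag{15}$$

For $0\le k\le W-2$, define

$$Y_k=\sum_{l=k}^{W-2}T_{l+1}\Big(\frac{\Lambda_l'}{\Lambda_l}-1\Big),\qquad \kappa_k=\frac{q^{-k}\Lambda_k\delta_k}{T_{k+1}}>0,$$

and set $Y_{W-1}=0$. Expanding the products that define $M_k'$ gives $w_k(M_k'-M_k)=Y_k+O(|Y|^2)$. Since $w'\to w$ as $\theta'\to\theta$, inequality (15) becomes

$$\sigma'-\sigma\le-Q(Y)+o(|Y|^2),\qquad Q(Y)=\sum_{k=0}^{W-2}\kappa_kY_k(Y_k-Y_{k+1}).$$

It remains to prove that $Q$ is positive definite.

Let $z_k=\mu_{k+1}T_{k+1}$, so that $z_{W-1}=0$. For $k\le W-3$,

$$2Y_kY_{k+1}\le\frac{z_{k+1}}{z_k}Y_k^2+\frac{z_k}{z_{k+1}}Y_{k+1}^2 .$$

With $\kappa_{-1}=0$, it follows that

$$2Q(Y)\ge\sum_{k=0}^{W-2}\frac{Y_k^2}{z_k}\Big[\kappa_k(2z_k-z_{k+1})-\kappa_{k-1}z_{k-1}\Big].$$

We have $T_{k+2}/T_{k+1}=1-1/M_{k+1}$ and $\mu_{k+2}\le2\mu_{k+1}-\mu_k$. Therefore

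$$\kappa_k(2z_k-z_{k+1})\ge q^{-k}\Lambda_k\delta_k\Big(\mu_k+\frac{2\mu_{k+1}-\mu_k}{M_{k+1}}\Big).$$

This shows that the bracket is positive for $k=0$. For $k\ge1$, we have $\kappa_{k-1}z_{k-1}=q^{-k}\Lambda_k\delta_k\mu_k(1+x_k)$. The bracket is then at least

$$q^{-k}\Lambda_k\delta_k\mu_k\Big(\frac{\nu_k}{M_{k+1}}-x_k\Big),$$

which is positive by Lemma 3. ∎

## Appendix D: Sharpness of the Constant 1/2

Let $1/2<q<1$. Take one server with $\mu=1$, and let $h(s)=s$.

We first admit only class 2. For $\theta_2\in[0,1]$, we have $\Lambda_s=cq^s$ for $s<W$, where $c=\lambda_2\theta_2$. Let $X$ have the stationary distribution $\pi$ at $\theta_2=1/2$, and define

$$z=\frac{\mathbb E X^2}{\mathbb E X}<W,\qquad R_2=\frac{z-\mathbb E X}{\pi_0}>0 .$$

At this point $\sigma=R_2(1-\pi_0)-\mathbb EX=R_2-z$.

As $c$ varies, $\sigma-(R_2-z)$ has the sign of the polynomial

$$z-R_2+\sum_{s=1}^W(z-s)\,q^{s(s-1)/2}c^s .$$

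The definitions of $z$ and $R_2$ make $c=\lambda_2/2$ a root of multiplicity at least two. The coefficients have at most two sign changes, and the leading one is negative. By Descartes' rule of signs, the polynomial is negative elsewhere on $[0,\infty)$. Hence $\theta_2=1/2$ is the unique maximizer on $[0,1]$.

Let $\rho=\Lambda_{W-1}$ at this maximizer. Equation (2) in states $W$ and $W-1$ gives

$$D_{W-1}-R_2=W-z>0,\qquad D_{W-2}-D_{W-1}=\rho(W-z)-1 .$$

Moreover, $\pi_{W-j}$ is proportional to $u_j=\rho^{-j}q^{j(j-1)/2}$. Let $W\to\infty$, choosing $\lambda_2$ to keep $\rho$ fixed. Then

$$\rho(W-z)=\rho\,\frac{\sum_{j\le W}j(W-j)u_j}{\sum_{j\le W}(W-j)u_j}\ \longrightarrow\ \rho\,\frac{\sum_jju_j}{\sum_ju_j}=1+\frac{2q-1}\rho+O(\rho^{-2}).$$

Since $q>1/2$, we can fix a large $\rho$ and then a large $W\ge3$ such that $D_{W-2}>D_{W-1}$. Consequently,

$$\bar D_{W-2}>\bar D_{W-1}>R_2 .$$

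Now add class 1 with a small rate $\lambda_1$. By (3), uniformly in $\theta$,

$$\sigma(\theta_1,\theta_2)=\sigma(0,\theta_2)+\lambda_1\sum_{s<W}\pi_sp_1(s)(R_1-D_s)+O(\lambda_1^2),$$

where $\pi$ and $D$ belong to the policy $(0,\theta_2)$. Let $\psi(\theta_1)$ denote the sum at $\theta_2=1/2$. Uniqueness of that maximizer gives, uniformly in $\theta_1$,

$$\max_{0\le\theta_2\le1}\sigma(\theta_1,\theta_2)=\sigma(0,1/2)+\lambda_1\psi(\theta_1)+o(\lambda_1).$$

The function $\psi$ is affine on cell $k$, with slope $c_k\pi_kM_k(R_1-\bar D_k)$. Choose $R_1$ slightly above $\bar D_{W-1}$. Then $R_1>R_2$ and

$$\psi(W-2)>\psi(W)>\psi(W-1).$$

On $\theta_2=1$, the reward stays below $\sigma(0,1/2)$ by a fixed amount as $\lambda_1\to0$. Hence $\{\theta_1>W-1,\ \theta_2<1\}$ is a trap for small $\lambda_1$. ∎
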